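\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short pathwise proof of the vanishing learning rate limit for linear $L^2$-boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{DE20} showed that $L^2$-boosting with a linear base learner, with or without subsampling, converges to the solution of a linear differential equation as the learning rate tends to zero. We derive their result from one algebraic identity and one induction. The argument bounds the error for every fixed sequence of subsamples, uniformly in space and on bounded time intervals, in terms of how often each subsample has been used. Probability enters only at the end, through the strong law of large numbers for frequencies. No martingale, variance computation or tightness argument is needed, and convergence in Skorokhod space is obtained almost surely rather than only in distribution.
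\end{abstract}

\noindent
\textbf{Keywords:} boosting, learning rate, stochastic algorithm, averaging, products of operators.\\
\textbf{Mathematics subject classification:} 62G08, 60F15, 60J20.

\tableofcontents

\section{Introduction}
Boosting builds an accurate predictor by adding up many small corrections, each supplied by a weak learner. It became popular with AdaBoost \citep{FS97} and was recast as gradient descent in a function space by \citet{F01}, who later proposed to fit each correction on a random subsample \citep{F02}. For the square loss and a learner that is linear in the responses, \citet{BY03} showed that linear algebra gives a precise description of the method.

We work in this last setting. Given data $(x_i,Y_i)_{1\leq i\leq n}$ in $[0,1]^p\times\mathbb{R}$, a base learner $L$ and a learning rate $\lambda>0$, the algorithm starts from the mean response $\bar Y_n$ and repeatedly fits the residuals:
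\begin{equation}\label{eq:recursion}
\hat F_0^\lambda=\bar Y_n,\qquad
\hat F_{m}^\lambda=\hat F_{m-1}^\lambda+\lambda L\big(\,\cdot\,;(x_i,Y_i-\hat F_{m-1}^\lambda(x_i))_{1\leq i\leq n}\big),\quad m\geq 1.
\end{equation}
In the stochastic version, $L$ is drawn afresh at each step from a finite family. The main result of \citet{DE20} is that, in both versions, the limit
\[
\hat F_t=\lim_{\lambda\downarrow 0}\hat F^\lambda_{[t/\lambda]},\quad t\geq 0,
\]
exists, is deterministic, and is the unique solution of a linear differential equation. Here $[\,\cdot\,]$ is the integer part. Their proof uses three separate convergence arguments: a binomial expansion for the deterministic algorithm, a variance recursion for convergence in quadratic mean, and the diffusion approximation theorem of \citet{SV06} for convergence in Skorokhod space. The theory has since been developed for nonlinear, tree-based learners by \citet{DD21,DD26}.

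Two general methods offer other routes to the linear result. The first is the fluid limit method for Markov chains, see \citet{DN08}. One bounds or stops the iterates, splits them into a drift and a martingale, controls the martingale by a maximal inequality, compares the drift with an integral and applies Gronwall's lemma. The second is the study of products of operators close to the identity. \citet{EH18} expand such a product and find the limit of each homogeneous term by induction on the degree and Abel summation. \citet{AN25} obtain uniformity in time for products of exponentials by cutting them into blocks. \citet{KMS20} and \citet{HNTW22} prove concentration bounds with matrix martingales.

Our aim is a proof with fewer steps than any of these. We write the algorithm as a product of operators and compare it with the limiting exponential multiplied by a small correction. The correction is a plain partial sum of centered learners and does not involve the iterates. For this reason there is no need to bound the iterates, to condition on the past or to use a maximal inequality. The centering is chosen so that the same correction also absorbs the time discretization. What remains is the identity~\eqref{eq:identity} and a one-line induction, and all three convergence statements follow from it.

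The underlying idea is classical. The correction is the near-identity change of variables of averaging theory \citep{BM61}. The closest precedents for our estimate are the continuity of the product integral in supremum norm \citep{GJ90} and the integration-by-parts bound for unitary evolutions of \citet[Lemma~1]{BFGY22}, who apply it to ergodic and random Trotter formulas. Proposition~\ref{prop:product} is a discrete counterpart of these results, and we claim no novelty for its principle. Our contribution is to reduce the whole boosting theorem to this estimate and to give the estimate a short direct proof. None of the results above is used. As in \citet{DE20}, the sample is fixed and regression trees are not covered.

Section~\ref{sec:linear} states the product estimate (Proposition~\ref{prop:product}) and the result for the deterministic algorithm (Theorem~\ref{thm:deterministic}). Section~\ref{sec:stochastic} treats the stochastic algorithm and contains the main result (Theorem~\ref{thm:main}). Section~\ref{sec:illustration} tests the bounds on an example that can be solved by hand. The proofs are in Section~\ref{sec:proofs}.

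\section{Boosting with a linear base learner}\label{sec:linear}
\subsection{Framework}
The data are fixed throughout, and $Y=(Y_i)_{1\leq i\leq n}$. Let $L^\infty$ be the Banach space of bounded measurable real functions on $[0,1]^p$ with the supremum norm $\|\cdot\|_\infty$. The same symbol denotes the maximum norm on $\mathbb{R}^n$, and $I$ denotes the identity on any space.

\begin{assumption}\label{ass:linear}
There are $g_1,\ldots,g_n\in L^\infty$ such that
\[
L\big(\,\cdot\,;(x_i,y_i)_{1\leq i\leq n}\big)=\sum_{j=1}^n y_jg_j\quad\text{for all } y\in\mathbb{R}^n.
\]
\end{assumption}

The recursion \eqref{eq:recursion} is then affine, and it becomes linear once the responses are carried along with the predictor. On $E=L^\infty\times\mathbb{R}^n$, with norm $\max(\|F\|_\infty,\|y\|_\infty)$, define
\begin{equation}\label{eq:A}
A(F,y)=\Big(\sum_{j=1}^n\big(y_j-F(x_j)\big)g_j,\ 0\Big).
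\end{equation}
This operator has norm at most $2\|\sum_j|g_j|\,\|_\infty$, and \eqref{eq:recursion} reads
\begin{equation}\label{eq:power}
(\hat F_m^\lambda,Y)=(I+\lambda A)^m(\bar Y_n,Y).
\end{equation}
The initial vector $(\bar Y_n,Y)$ has norm $\|Y\|_\infty$.

\subsection{The vanishing learning rate limit}
All our convergence statements come from the next estimate. It allows the factors in \eqref{eq:power} to vary from step to step. They need not commute, and none of them needs to be close to $I+\lambda A$ beyond order $\lambda$.

\begin{proposition}\label{prop:product}
Let $A,A_1,A_2,\ldots$ be linear operators of norm at most $K$ on a Banach space. Set $P_0=I$ and $P_m=(I+\lambda A_m)P_{m-1}$. Then, for all $T>0$ and $\lambda\in(0,1]$,
\[
\sup_{0\leq t\leq T}\big\|P_{[t/\lambda]}-e^{tA}\big\|
\leq C\lambda\Big(1+\max_{0\leq m\leq T/\lambda}\Big\|\sum_{k=1}^m(A_k-A)\Big\|\Big),
\]
where $C=C(K,T)$ depends only on $K$ and $T$.
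\end{proposition}

To describe the limit of the algorithm, put $\mathcal{L}Z=\sum_j Z(x_j)g_j$ and $G=\sum_jY_jg_j$, and consider in $L^\infty$ the equation
\begin{equation}\label{eq:ODE}
Z'(t)=-\mathcal{L}Z(t)+G,\quad t\geq 0.
\end{equation}
We also write $S=(g_j(x_i))_{1\leq i,j\leq n}$, with row index $i$, and $\tilde Y=(Y_i-\bar Y_n)_{1\leq i\leq n}$.

\begin{theorem}\label{thm:deterministic}
Let Assumption~\ref{ass:linear} hold.
\begin{enumerate}
\item[i)] Each $Z_0\in L^\infty$ is the initial value of exactly one solution of \eqref{eq:ODE}, given by $(Z(t),Y)=e^{tA}(Z_0,Y)$. If $\mathcal{Y}\in L^\infty$ satisfies $\mathcal{L}\mathcal{Y}=G$, then
\[
Z(t)=e^{-t\mathcal{L}}Z_0+(I-e^{-t\mathcal{L}})\mathcal{Y}.
\]
\item[ii)] The solution with initial value $\bar Y_n$ is
\begin{equation}\label{eq:limit}
\hat F_t=\bar Y_n+\sum_{j=1}^n w_{t,j}g_j,\qquad
w_t=\sum_{k\geq 1}\frac{t^k}{k!}(-S)^{k-1}\tilde Y.
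\end{equation}
For invertible $S$, this gives $w_t=S^{-1}(I-e^{-tS})\tilde Y$.
\item[iii)] For all $T>0$ and $\lambda\in(0,1]$,
\[
\sup_{0\leq t\leq T}\big\|\hat F^\lambda_{[t/\lambda]}-\hat F_t\big\|_\infty\leq C(\|A\|,T)\,\|Y\|_\infty\,\lambda.
\]
\end{enumerate}
\end{theorem}

This contains Proposition~2.5 and Theorem~2.7 of \citet{DE20}, with a rate added.

\section{Stochastic gradient boosting}\label{sec:stochastic}
\subsection{Framework}
Now let the learner depend on a label $\xi$ in a finite set $\Xi$, equipped with a probability distribution $(\pi_\xi)_{\xi\in\Xi}$. The label may be the subsample on which the learner is fitted or, for an additive model, the covariate that it uses. Given labels $\xi_1,\xi_2,\ldots$, step $m$ of \eqref{eq:recursion} is performed with the learner labelled $\xi_m$.

\begin{assumption}\label{ass:random}
For each $\xi\in\Xi$, there are $g_1(\cdot,\xi),\ldots,g_n(\cdot,\xi)\in L^\infty$ such that
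\[
L\big(\,\cdot\,;(x_i,y_i)_{1\leq i\leq n},\xi\big)=\sum_{j=1}^n y_jg_j(\cdot,\xi)\quad\text{for all } y\in\mathbb{R}^n.
\]
\end{assumption}

Let $A_\xi$ be the operator \eqref{eq:A} built from the functions $g_j(\cdot,\xi)$, and let $K=\max_\xi\|A_\xi\|$. Equation~\eqref{eq:power} becomes
\begin{equation}\label{eq:product}
(\hat F_m^\lambda,Y)=(I+\lambda A_{\xi_m})\cdots(I+\lambda A_{\xi_1})(\bar Y_n,Y).
\end{equation}
In the stochastic setting, $A$, $\mathcal{L}$, $G$, $S$ and $\hat F_t$ denote the objects of Section~\ref{sec:linear} for the averaged functions $\bar g_j=\sum_\xi\pi_\xi g_j(\cdot,\xi)$.\footnote{Thus $S_{ij}=\bar g_j(x_i)$. The two indices are interchanged in the definition of $S$ in Section~3.2 of \citet{DE20}; the proofs there use the convention adopted here.} Since \eqref{eq:A} is linear in the $g_j$, we have $A=\sum_\xi\pi_\xi A_\xi$, and so $\|A\|\leq K$.

\subsection{A pathwise bound}
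The error is controlled by how far the label counts are from their nominal values. Define
\[
N_m(\xi)=\#\{1\leq k\leq m:\xi_k=\xi\},\qquad d_m=\sum_{\xi\in\Xi}|N_m(\xi)-m\pi_\xi|,
\]
and
\[
\Delta_\lambda(T)=\sup_{0\leq t\leq T}\big\|\hat F^\lambda_{[t/\lambda]}-\hat F_t\big\|_\infty.
\]

\begin{corollary}\label{cor:pathwise}
Let Assumption~\ref{ass:random} hold. For every sequence of labels, every $T>0$ and every $\lambda\in(0,1]$,
\begin{equation}\label{eq:pathwise}
\Delta_\lambda(T)\leq C(K,T)\,\|Y\|_\infty\,\lambda\Big(1+K\max_{0\leq m\leq T/\lambda}d_m\Big).
\end{equation}
In particular, if $N_m(\xi)/m\to\pi_\xi$ for each $\xi\in\Xi$, then $\Delta_\lambda(T)\to0$ as $\lambda\to0$ for all $T>0$.
\end{corollary}

There is no randomness in this statement. For instance, suppose $\pi$ is uniform and the labels are used in successive passes through $\Xi$, each pass in an arbitrary order. Then $d_m$ is bounded and $\Delta_\lambda(T)=O(\lambda)$.

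\subsection{Convergence in function space}
We write $\mathbb{D}=\mathbb{D}([0,\infty),L^\infty)$ for the space of c\`adl\`ag paths with the Skorokhod topology \citep[Section~3.5]{EK86}. We use the same labels for every $\lambda$, which does not affect the law of any individual process.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:random} hold and let $\xi_1,\xi_2,\ldots$ be independent with distribution $\pi$.
\begin{enumerate}
\item[i)] For each $\lambda>0$, $(\hat F^\lambda_m)_{m\geq0}$ is a time homogeneous Markov chain in $L^\infty$.
\item[ii)] For each $T>0$, $\Delta_\lambda(T)\to0$ as $\lambda\to0$, almost surely and in quadratic mean.
\item[iii)] As $\lambda\to0$,
\[
(\hat F^\lambda_{[t/\lambda]})_{t\geq0}\longrightarrow(\hat F_t)_{t\geq0}\quad\text{in }\mathbb{D},
\]
almost surely and in distribution.
\end{enumerate}
\end{theorem}

Points i) and iii) contain Theorem~3.6 of \citet{DE20}. Point ii) contains their Corollary~3.5, which gives convergence in quadratic mean at fixed $t$ and $x$.

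\begin{remark}\label{rem:rate}
Doob's $L^2$ inequality is not needed for the theorem, but it turns \eqref{eq:pathwise} into a rate. Applied to the scalar random walks $N_m(\xi)-m\pi_\xi$, after the Cauchy--Schwarz inequality, it gives
\[
\mathbb{E}\Big[\max_{m\leq T/\lambda}d_m^2\Big]\leq|\Xi|\sum_{\xi\in\Xi}\frac{4T}{\lambda}\pi_\xi(1-\pi_\xi)\leq\frac{4|\Xi|T}{\lambda}.
\]
Hence $\mathbb{E}[\Delta_\lambda(T)^2]=O(\lambda)$.
\end{remark}

\section{Illustration}\label{sec:illustration}
A two-point sample shows that the rates of Section~\ref{sec:stochastic} cannot be improved in general. Take $n=2$, $Y=(1,-1)$ and $\pi$ uniform on $\Xi=\{1,2\}$. Let the learner with label $\xi$ return the constant function $y_\xi$. Then $\bar Y_n=0$ and $G=0$, so $\hat F_t=0$ for all $t$. The iterates are constant functions with
\[
\hat F^\lambda_m=(1-\lambda)\hat F^\lambda_{m-1}+\lambda Y_{\xi_m}.
\]
For independent labels and $t>0$,
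\[
\mathbb{E}\big[(\hat F^\lambda_{[t/\lambda]})^2\big]=\lambda^2\sum_{k=0}^{[t/\lambda]-1}(1-\lambda)^{2k}\sim\frac{\lambda}{2}(1-e^{-2t})\quad\text{as }\lambda\to0,
\]
which is the order found in Remark~\ref{rem:rate}. For the alternating labels $1,2,1,2,\ldots$, we have $d_m\leq1$ and $\hat F_1^\lambda=\lambda$, so $\Delta_\lambda(T)$ is exactly of order $\lambda$.

\section{Proofs}\label{sec:proofs}
\subsection{Proofs for Section~\ref{sec:linear}}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Throughout, $m\leq T/\lambda$, and $D$ denotes the maximum in the statement. Define $B$ by $e^{\lambda A}=I+\lambda B$. As $\lambda\leq1$, the exponential series gives $\|B\|\leq e^K$ and $\|B-A\|\leq\lambda e^K$. Therefore the partial sums
\[
U_m=\lambda\sum_{k=1}^m(A_k-B)\quad\text{satisfy}\quad\|U_m\|\leq u:=\lambda(D+Te^K).
\]
Because $U_m-U_{m-1}=\lambda(A_m-B)$, the first order terms cancel in
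\begin{equation}\label{eq:identity}
(I+\lambda A_m)(I+U_{m-1})-(I+U_m)(I+\lambda B)=\lambda(A_mU_{m-1}-U_mB).
\end{equation}
Let $W_m=P_m-(I+U_m)e^{\lambda mA}$, so that $W_0=0$. Multiplying \eqref{eq:identity} on the right by $e^{\lambda(m-1)A}$ shows that
\[
W_m=(I+\lambda A_m)W_{m-1}+\lambda(A_mU_{m-1}-U_mB)e^{\lambda(m-1)A}.
\]
Both $A_m$ and $B$ have norm at most $e^K$, so
\[
\|W_m\|\leq e^{\lambda K}\|W_{m-1}\|+2\lambda ue^Ke^{\lambda mK},
\]
and $\|W_m\|\leq2\lambda m\,ue^Ke^{\lambda mK}$ by induction. Finally, $s\mapsto e^{sA}$ is $Ke^{KT}$-Lipschitz on $[0,T]$. For $t\leq T$ and $m=[t/\lambda]$ we thus have
\begin{align*}
\|P_m-e^{tA}\|&\leq\|W_m\|+\|U_me^{\lambda mA}\|+\|e^{\lambda mA}-e^{tA}\|\\
&\leq e^{KT}\big(2Te^Ku+u+\lambda K\big).
\end{align*}
This proves the estimate with $C=e^{KT}\big((1+2Te^K)(1+Te^K)+K\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deterministic}]
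\textit{Point i).} By \eqref{eq:A}, $Z$ solves \eqref{eq:ODE} if and only if $V=(Z,Y)$ solves $V'=AV$. The latter equation is equivalent to $(e^{-tA}V(t))'=0$, that is, to $V(t)=e^{tA}V(0)$. The second component of $e^{tA}(Z_0,Y)$ is indeed $Y$, because the second component of $A$ vanishes. This gives existence and uniqueness. If $\mathcal{L}\mathcal{Y}=G$, then $(Z-\mathcal{Y})'=-\mathcal{L}(Z-\mathcal{Y})$. Since $\mathcal{L}$ is bounded, the same argument gives $Z(t)-\mathcal{Y}=e^{-t\mathcal{L}}(Z_0-\mathcal{Y})$.

\smallskip\noindent
\textit{Point ii).} For $v\in\mathbb{R}^n$, write $v\cdot g=\sum_jv_jg_j$. By \eqref{eq:A},
\[
A(\bar Y_n,Y)=(\tilde Y\cdot g,0)\quad\text{and}\quad A(v\cdot g,0)=((-Sv)\cdot g,0).
\]
Hence $A^k(\bar Y_n,Y)=(((-S)^{k-1}\tilde Y)\cdot g,0)$ for $k\geq1$, and summing the exponential series gives \eqref{eq:limit}. The last claim follows from $Sw_t=(I-e^{-tS})\tilde Y$.

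\smallskip\noindent
\textit{Point iii).} Take $A_k=A$ for all $k$ in Proposition~\ref{prop:product}, apply the operators to $(\bar Y_n,Y)$, and use \eqref{eq:power} and point~i).
\end{proof}

\subsection{Proofs for Section~\ref{sec:stochastic}}

\begin{proof}[Proof of Corollary~\ref{cor:pathwise}]
Grouping equal labels, we get
\[
\Big\|\sum_{k=1}^m(A_{\xi_k}-A)\Big\|=\Big\|\sum_{\xi\in\Xi}(N_m(\xi)-m\pi_\xi)A_\xi\Big\|\leq Kd_m.
\]
So \eqref{eq:pathwise} follows from Proposition~\ref{prop:product}, Equation~\eqref{eq:product} and $(\hat F_t,Y)=e^{tA}(\bar Y_n,Y)$.

If the frequencies converge to $\pi$, then $d_m=o(m)$. For each $\varepsilon>0$ there is thus a constant $c_\varepsilon$ with $d_m\leq\varepsilon m+c_\varepsilon$ for all $m$, whence $\lambda\max_{m\leq T/\lambda}d_m\leq\varepsilon T+\lambda c_\varepsilon$. Let $\lambda\to0$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
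\textit{Point i).} The iterate $\hat F^\lambda_m$ is a continuous function of $(\hat F^\lambda_{m-1},\xi_m)$, the same function for every $m$, and $\xi_m$ has law $\pi$ and is independent of $(\hat F^\lambda_0,\ldots,\hat F^\lambda_{m-1})$.

\smallskip\noindent
\textit{Point ii).} By the strong law of large numbers for Bernoulli variables, almost surely $N_m(\xi)/m\to\pi_\xi$ for each of the finitely many labels $\xi$. On this event, Corollary~\ref{cor:pathwise} gives $\Delta_\lambda(T)\to0$ for all $T$ simultaneously. The variable $\Delta_\lambda(T)$ is a function of finitely many labels. By \eqref{eq:pathwise} and $d_m\leq2m$, it is at most $C\|Y\|_\infty(1+2KT)$ for all $\lambda\leq1$. Convergence in quadratic mean follows by dominated convergence.

\smallskip\noindent
\textit{Point iii).} Locally uniform convergence implies convergence in $\mathbb{D}$, as one sees by taking the identity as time change. The almost sure convergence therefore holds on the event used in point~ii). For fixed $\lambda$, the path on any bounded interval depends on finitely many labels. The map from labels to paths is thus continuous from $\Xi^{\mathbb{N}}$, with the product topology, to $\mathbb{D}$. So the paths are Borel random elements of $\mathbb{D}$, and their almost sure convergence implies convergence in distribution.
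\end{proof}

\end{document}
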